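# A Nonasymptotic Wilks Theorem for Trimmed Local Likelihood in Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive local likelihood methods for one-parameter exponential families rest on a deviation bound that does not depend on the family, the weights or the sample size. This paper proves such a bound for $d$ parameters, for independent observations whose log-densities are concave and upper semicontinuous in the parameter. Let $L$ be the maximized log-likelihood ratio against the true parameter, with fixed weights in $[0,1]$ and with the $d+1$ largest positive summands deleted before maximizing. We show that $\boldsymbol E\exp\{(1-\varepsilon)L\}\le (C/\varepsilon)^d$ for all $\varepsilon\in(0,1)$, with an absolute constant $C$. No condition on the design, smoothness, moments or sample size is needed. Up to the factor $C^d$, the bound is the moment generating function of $\chi^2_{2d}/2$ and cannot be improved. Deleting $d$ summands gives the bound with $d+1$ in the exponent, while deleting $d-1$ admits no universal bound. We derive "propagation" and "separation" results for nonrandom weights, and a bound for the untrimmed statistic in concave generalized linear models.

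*Keywords:* local likelihood, Wilks phenomenon, concavity, trimming, Helly's theorem, propagation, separation

*AMS Subject Classification:* 62F03; Secondary: 62G08, 62J12, 60E15

## 1 Introduction

Local likelihood estimation fits a parametric model to weighted data near a point of interest, see Tibshirani and Hastie (1987) and Fan, Farmen and Gijbels (1998). To choose the neighborhood adaptively, one has to know how large the fitted log-likelihood can be when the local model is true. The limit theorem of Wilks (1938) does not settle this. Local samples are small, their designs may be degenerate, and the required error probabilities are tiny.

Polzehl and Spokoiny (2006), referred to as PS2006, built their propagation-separation approach on a finite sample answer. For a local constant model in a one-parameter exponential family, the fitted log-likelihood exceeds $z$ with probability at most $2e^{-z}$, whatever the family and the weights in $[0,1]$. They left open the extension of the method and its theory to general local likelihood models. Such an extension first needs an equally universal bound for a vector parameter.

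The available bounds are of a different kind. Those of Kourouklis (1984), Maillard (2018) and Chowdhury et al. (2023) for exponential families involve quantities that depend on the family. The finite sample theories of Spokoiny (2012) and Ostrovskii and Bach (2021) require regularity of the likelihood and conditions on the score. Agrawal (2020) bounded the moment generating function of the fitted log-likelihood by that of $\chi^2_{2d}/2$ without such conditions, but only in the multinomial model.

There is an obstruction. Chardon, Pathak and Zhivotovskiy (2026) showed that, in logistic regression with $n\ge d\ge3$, the worst-case $(1-\alpha)$-quantile of the fitted log-likelihood has order $d\log(en/d)+\log(1/\alpha)$. Even for $d=2$ it is unbounded in $n$. So the statistic has to be changed. One can split the sample (Wasserman, Ramdas and Balakrishnan, 2020), or replace the logarithm by a bounded function, as in $\rho$-estimation (Baraud and Chen, 2020). Both devices change the statistic in regular problems as well.

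The aim of this paper is to show that a much smaller change suffices. *In a concave model with independent observations, the failure of a uniform Wilks bound is caused by at most $d$ observations.* Once the $d$ largest summands are deleted, the likelihood ratio obeys a universal bound of chi-square type. The number $d$ is the smallest possible. With one more deletion we determine the worst-case moment generating function up to a factor $C^d$. It corresponds to $2d$ degrees of freedom, and the tail has the same exponential rate $e^{-z}$ as in PS2006. In regular problems of fixed dimension the deletion is asymptotically negligible.

The proof borrows several ideas. Helly's theorem implies that a convex program is determined by $d$ of its constraints. This is the basis of the scenario approach of Calafiore and Campi (2005) and an instance of sample compression (Littlestone and Warmuth, 1986). For planar logistic regression, Chardon, Pathak and Zhivotovskiy (2026) use a quantitative Helly theorem to select a few blocks of observations, and then a mean-one likelihood ratio for the others. Depersin (2020) uses blocks to obtain bounds linear in a combinatorial dimension. We add a volume inequality that avoids any discretization, and a balanced random partition in which any $d$ blocks have a bounded density with respect to uniformly chosen ones.

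Section 2 introduces the model and states the main results. Section 3 treats propagation and separation. Section 4 discusses generalized linear models and the extremal examples. Section 5 proves the underlying exponential bound.

## 2 Local likelihood estimation with a vector parameter

Let $Y_1,\dots,Y_n$ be independent, with values in arbitrary measurable spaces. The model assigns to $Y_i$ a distribution $P_{i,\theta}$, $\theta\in\Theta\subseteq\mathbb R^d$, with a jointly measurable density $p_i(y,\theta)\in[0,\infty)$. The dependence on $i$ accounts for the design. We use one condition.

**(A1)** The set $\Theta$ is the union of an increasing sequence of closed convex sets. For all $i$ and $y$, the function $\log p_i(y,\cdot)$ is concave and upper semicontinuous on $\Theta$, with the value $-\infty$ allowed.

Closed convex sets, open convex sets and natural parameter sets of exponential families all have the required form. The following models satisfy A1.

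**Example 2.1. (Exponential families)** Take $p_i(y,\theta)=\exp\{\theta^\top S_i(y)-B_i(\theta)\}$ with any statistics $S_i$ and any dominating measures.

**Example 2.2. (Local polynomial and varying coefficient models)** Let $Y_i$ follow a one-parameter exponential family with canonical parameter $\psi_i^\top\theta$, where the vectors $\psi_i$ are arbitrary. Probit models and exponential responses with logarithmic link are also covered.

**Example 2.3. (Regression with log-concave errors)** Let $p_i(y,\theta)=\tau g(\tau y-\psi_i^\top\gamma)$, where $\theta=(\gamma,\tau)$, $\tau>0$, and $g$ is an upper semicontinuous log-concave density. Uniform and one-sided errors are allowed.

**Example 2.4. (Linear intensities and mixtures)** Take Poisson observations with means $\psi_i^\top\theta\ge0$, or mixtures of known densities with unknown proportions.

### 2.1 The trimmed fitted log-likelihood

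A local model is a collection $W=\{w_i\}$ of nonrandom weights in $[0,1]$. Indices with $w_i=0$ are omitted throughout. For an integer $r\ge0$ define

$$
L_r(W,\theta)=\sup_{t\in\Theta}\ \min_{|J|\le r}\ \sum_{i\notin J}w_i\,\ell_i(t,\theta),
\qquad
\ell_i(t,\theta)=\log\frac{p_i(Y_i,t)}{p_i(Y_i,\theta)} .
\tag{2.1}
$$

If some $p_i(Y_i,\theta)$ vanishes, put $L_r(W,\theta)=\infty$. Thus $L_0$ is the usual fitted log-likelihood, and in $L_r$ every competitor $t$ loses its $r$ largest positive summands. The objective in (2.1) is concave in $t$, and $L_r\ge0$.

**Theorem 2.1.** *Assume A1, and let $Y_i\sim P_{i,\theta}$ be independent, with $\theta\in\Theta$. There is an absolute constant $C$ such that, for all $n$, $d$, $W$ and $\varepsilon\in(0,1)$,*

$$
\boldsymbol E\,e^{(1-\varepsilon)L_{d+1}(W,\theta)}\le (C/\varepsilon)^{d},
\qquad
\boldsymbol E\,e^{(1-\varepsilon)L_{d}(W,\theta)}\le (C/\varepsilon)^{d+1}.
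\tag{2.2}
$$

*Moreover, for every $x\ge0$,*

$$
\boldsymbol P\bigl(L_{d+1}(W,\theta)>\mathfrak z(x)\bigr)\le e^{-x},
\qquad
\mathfrak z(x):=x+d\log(1+x/d)+120\,d .
\tag{2.3}
$$

The proof gives $\log C\le58$. We have not optimized the constants, and they are too large for direct numerical calibration. The form of the result is sharp.

**Theorem 2.2.** *Fix $d\ge1$ and take all weights equal to one.*

*(i) For every $r\ge0$ and $\varepsilon\in(0,1)$, the supremum of $\boldsymbol E e^{(1-\varepsilon)L_r(W,\theta)}$ over all $n$ and all correctly specified models satisfying A1 is at least $\varepsilon^{-d}$.*

*(ii) For every $z>0$ and $\delta\in(0,1)$, some such model has $\boldsymbol P(L_{d-1}(W,\theta)>z)\ge1-\delta$.*

**Remark 2.1.** If a maximum likelihood estimate $\widetilde\theta$ exists, then

$$0\le L_0-L_r\le r\max_i\{w_i\ell_i(\widetilde\theta,\theta)\}^+ .$$

Whenever this maximum tends to zero in probability, $L_r$ has the same limit law as $L_0$ for fixed $r$. Theorem 2.1 itself does not require $\widetilde\theta$ to exist.

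**Remark 2.2.** Trimming is a small adaptive change of the weights. If the densities are positive, the minimax theorem of Sion (1958) gives

$$
L_r(W,\theta)=\min\Bigl\{L_0(\{\lambda_iw_i\},\theta):\ \lambda_i\in[0,1],\ \sum_i(1-\lambda_i)\le r\Bigr\}.
$$

So (2.3) holds for the ordinary fitted log-likelihood after a total weight of at most $d+1$ has been removed, in a way that depends on the data and on $\theta$.

A local model usually holds only approximately. For true distributions $P_i\ll P_{i,\theta}$, define the modeling bias

$$
\Delta(W,\theta)=\sum_iw_i\Delta_i,\qquad \Delta_i=\log\int\Bigl(\frac{dP_i}{dP_{i,\theta}}\Bigr)^2dP_{i,\theta}\ \ge0 .
$$

This is a variant of the quantity used by Belomestny and Spokoiny (2007).

**Theorem 2.3.** *Assume A1, let $Y_i\sim P_i$ be independent, and let $\Delta(W,\theta)<\infty$. Then for every $x\ge0$*

$$
\boldsymbol P\bigl(L_{d+1}(W,\theta)>\Delta(W,\theta)+2\mathfrak z(x)\bigr)\le e^{-x}.
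$$

Theorem 2.2 is proved in Section 4.2, and the other two in Section 5.

## 3 Propagation and separation

This section applies the bounds to the choice of a neighborhood at a fixed point. Let $W^{(1)},\dots,W^{(K)}$ be nonrandom local models, for instance kernel weights with growing bandwidths. Weights computed from an independent sample are covered by conditioning.

### 3.1 Propagation under small modeling bias

Fix a level $\alpha\in(0,1)$ and a tolerance $\Delta\ge0$. Define

$$
\mathcal E_k=\Bigl\{\theta\in\Theta:\ L_{d+1}(W^{(k)},\theta)\le\Delta+2\,\mathfrak z\Bigl(\log\frac{k(k+1)}{\alpha}\Bigr)\Bigr\}.
$$

We use the intersection rule of Goldenshluger and Nemirovski (1997). Let $\widehat k$ be the largest $k\in\{0,\dots,K\}$ for which $\Theta\cap\mathcal E_1\cap\dots\cap\mathcal E_k$ is nonempty, and let $\widehat\theta$ be any point of this intersection.

**Theorem 3.1.** *Assume A1 and independence. Suppose that some $\theta\in\Theta$ satisfies $\Delta(W^{(k)},\theta)\le\Delta$ for all $k\le k^*$. Then, with probability at least $1-\alpha$, we have $\widehat k\ge k^*$, and both $\theta$ and $\widehat\theta$ belong to $\mathcal E_k$ for every $k\le k^*$.*

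*Proof.* By Theorem 2.3, $\boldsymbol P(\theta\notin\mathcal E_k)\le\alpha/\{k(k+1)\}$ for $k\le k^*$. Outside the union of these events, the first $k^*$ sets have the common point $\theta$. The claims follow from the definitions of $\widehat k$ and $\widehat\theta$. □

The critical values are the same for every concave model of dimension $d$.

### 3.2 Separation property

Trimming must also leave enough power to exclude wrong parameters. Put

$$
H^2(W,\theta,\theta^*)=\sum_iw_ih_i^2,\qquad h_i^2=1-\int\sqrt{dP_{i,\theta}\,dP_{i,\theta^*}} .
$$

**Theorem 3.2.** *Let $Y_i\sim P_{i,\theta^*}$ be independent, with $\theta^*\in\Theta$. For every fixed $\theta\in\Theta$ and all $r,z\ge0$,*

$$
\boldsymbol P\bigl(L_r(W,\theta)\le z\bigr)\le4^r\exp\bigl\{\bigl(z-H^2(W,\theta,\theta^*)\bigr)/2\bigr\}.
$$

*Proof.* Write $u_i=\ell_i(\theta^*,\theta)$, $s_i=e^{-u_i/2}$ and $b=\log16$. Taking $t=\theta^*$ in (2.1) gives

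$$L_r(W,\theta)\ge\sum_iw_i(u_i\wedge b)-rb .$$

Now $e^{-(u_i\wedge b)/2}=\max(s_i,1/4)\le(1+s_i)^2/4$. Since $\boldsymbol Es_i=1-h_i^2$ and $\boldsymbol Es_i^2\le1$, this variable has mean at most $1-h_i^2/2$. By Jensen's inequality its $w_i$-th power has mean at most $e^{-w_ih_i^2/2}$. Independence and Markov's inequality finish the proof. □

Consider the test that rejects $\theta$ when $L_{d+1}(W,\theta)>\mathfrak z(x)$. Under A1 it has level at most $e^{-x}$. Its power is at least $1-e^{-x}$ as soon as $H^2$ exceeds an absolute multiple of $d+x$.

## 4 Application examples

### 4.1 The untrimmed statistic in generalized linear models

To bound $L_0$, it remains to bound $d$ single summands. The next result extends the order $d\log(en/d)+\log(1/\alpha)$ of Chardon, Pathak and Zhivotovskiy (2026) from logistic regression to other responses, links and weights.

**Corollary 4.1.** *In the setting of Theorem 2.1, suppose that for each $i$ the distributions $P_{i,t}$, $t\in\Theta$, belong to a one-parameter exponential family. Let $N=\sum_iw_i$ and $\alpha\in(0,1)$. For an absolute constant $C'$, with probability at least $1-\alpha$,*

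$$
L_0(W,\theta)\le d\log(1+N/d)+C'd+4\log(2/\alpha).
$$

*Proof.* Put $\Lambda_i=\sup_t\ell_i(t,\theta)$. The two-sided Chernoff bound, which is Theorem 2.1 of PS2006 for one observation, gives $\boldsymbol P(\Lambda_i>z)\le2e^{-z}$. Hence for $z\ge1$

$$\boldsymbol P(w_i\Lambda_i>z)\le2e^{-z/w_i}\le2w_ie^{-z}.$$

Let $b=1+\log(1+N/d)$ and $X=\sum_i(w_i\Lambda_i-b)^+$. Then $L_0\le L_d+db+X$ and

$$\boldsymbol Ee^{X/2}\le\prod_i(1+2w_ie^{-b})\le e^d .$$

Apply Markov's inequality at level $\alpha/2$ to $e^{X/2}$ and, using (2.2), to $e^{L_d/2}$. □

### 4.2 Two extremal models

*Proof of Theorem 2.2(i).* Take $d$ independent groups of $m>r$ observations. Group $j$ has density $t_j\mathbf 1(0\le y\le1/t_j)$, where $t\in(0,\infty)^d$. Condition A1 holds. Let $\theta=(1,\dots,1)$, and let $M_j$ be the maximum in group $j$. The variables $E_j=-m\log M_j$ are independent standard exponentials.

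At the point $t_j=1/M_j$, each summand in group $j$ equals $E_j/m$. Therefore $L_r\ge(1-r/m)\sum_jE_j$, and

$$
\boldsymbol Ee^{(1-\varepsilon)L_r}\ge\{1-(1-\varepsilon)(1-r/m)\}^{-d}\longrightarrow\varepsilon^{-d}\qquad(m\to\infty).\qquad\square
$$

*Proof of Theorem 2.2(ii).* Put $\gamma=\delta/d$. For $s\in[0,1]$ and $j=1,\dots,m$, let

$$
q_j(s)=\frac{1-\gamma}{m}\,\bigl(1+\gamma m2^{j-1}s\bigr)\,\mathbf 1(s\le2^{-j}).
$$

These functions are log-concave and upper semicontinuous, and $\sum_jq_j\le(1-\gamma)(1+\gamma)<1$.

The deficit $1-\sum_jq_j$ is positive and lower semicontinuous. It is thus an increasing limit of nonnegative continuous piecewise linear functions. Each increment is a finite sum of nonnegative multiples of hat functions, which are log-concave. Assigning one new outcome to each of them completes $(q_j)$ to a probability model on a countable set that satisfies A1.

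Take $n=d$ and $\Theta=[0,1]^d$, let $Y_i$ follow this model with parameter $t_i$, and let $\theta=0$. With probability $(1-\gamma)^d\ge1-\delta$, all $Y_i$ lie in $\{1,\dots,m\}$. At $t_i=2^{-Y_i}$ every summand then equals $\log(1+\gamma m/2)$. One summand survives $d-1$ deletions, and it exceeds $z$ for large $m$. □

## 5 Exponential bounds for sums of concave functions

Let $f_1,\dots,f_n:\mathbb R^d\to[-\infty,\infty)$ be independent, jointly measurable random functions. Suppose that they are concave and upper semicontinuous, and that

$$
\boldsymbol Ee^{f_i(t)}\le1\qquad\text{for all }i\text{ and all }t\in\mathbb R^d .
\tag{5.1}
$$

All probability spaces are completed. The suprema and nearest points used below are then measurable, see Rockafellar and Wets (1998, Chapter 14). Define

$$
T_r(t)=\min_{|J|\le r}\sum_{i\notin J}f_i(t),\qquad Z_r=\max\Bigl\{0,\ \sup_tT_r(t)\Bigr\}.
$$

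**Theorem 5.1.** *Under these assumptions, with $C=e^{58}$ and for all $\varepsilon\in(0,1)$,*

$$
\boldsymbol Ee^{(1-\varepsilon)Z_{d+1}}\le(C/\varepsilon)^d,\qquad
\boldsymbol Ee^{(1-\varepsilon)Z_{d}}\le(C/\varepsilon)^{d+1}.
$$

*Also, $\boldsymbol P(Z_{d+1}>\mathfrak z(x))\le e^{-x}$ for all $x\ge0$.*

Section 5.1 shows that maximizing a product of $k$ bounded factors costs $\binom kd$ times the largest possible value of $d$ factors. To remove the dependence on $n$, we take blocks of observations as factors. Section 5.2 constructs suitable blocks when the summands are not too dispersed. Section 5.3 shows that large dispersion is unlikely.

### 5.1 A volume inequality

The first lemma is a known consequence of Helly's theorem, cf. Calafiore and Campi (2005).

**Lemma 5.2.** *Let $\mathcal A_1,\dots,\mathcal A_k\subseteq\mathbb R^d$, $k\ge d$, be closed convex sets with nonempty intersection. Let $c$ be the point of smallest norm in the intersection. Then $c$ is also the point of smallest norm in $\bigcap_{j\in J}\mathcal A_j$ for some $J$ with $|J|=d$.*

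*Proof.* If $c=0$, any $J$ will do. Otherwise the sets $\mathcal A_j$ and the open ball $\{|t|<|c|\}$ have no common point. By Helly's theorem, some $d+1$ of these sets have no common point. The ball must be among them, and the other $d$ sets give $J$. □

Let $\xi_1,\dots,\xi_k:\mathbb R^d\to[0,M]$ have closed convex upper level sets. For $|J|=d$ and $u\in(0,M]^J$, let $c_J(u)$ be the point of smallest norm in $\bigcap_{j\in J}\{\xi_j\ge u_j\}$. Put $c_J(u)=0$ if this set is empty.

**Lemma 5.3.** *For $k\ge d$ and every $t$,*

$$
\prod_{j=1}^k\xi_j(t)\le\sum_{|J|=d}\ \int_{(0,M]^J}\ \prod_{j\notin J}\xi_j\bigl(c_J(u)\bigr)\,du .
\tag{5.2}
$$

*If the $\xi_j$ are independent random functions with $\boldsymbol E\xi_j(t)\le1$ for all $t$, then*

$$
\boldsymbol E\sup_t\prod_{j=1}^k\xi_j(t)\le\binom kdM^d .
\tag{5.3}
$$

*Proof.* The left side of (5.2) is the volume of the box $\prod_j(0,\xi_j(t)]$. For $u$ in this box, the sets $\{\xi_j\ge u_j\}$ all contain $t$. By Lemma 5.2 they all contain $c_J(u_J)$ for some $J$. So the box is covered by the sets

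$$
\bigl\{u:\ u_J\in(0,M]^J,\ \ 0<u_j\le\xi_j(c_J(u_J))\text{ for all }j\notin J\bigr\},
$$

whose volumes are the integrals in (5.2).

The right side of (5.2) does not depend on $t$. For fixed $J$ and $u$, the point $c_J(u)$ is independent of $(\xi_j)_{j\notin J}$. Each integrand therefore has mean at most one, which gives (5.3). □

### 5.2 Balanced random partitions

Partitions of $\{1,\dots,n\}$ have labeled, possibly empty blocks. Let $\pi_K$ be the law under which the indices choose their blocks independently and uniformly among $K$ labels.

For $a\in\mathbb R^n$ put $\bar a_i=a_i\mathbf 1(|a_i|\le1)$ and $v_i=a_i^2\wedge1$. Write $\bar a(B)$ and $v(B)$ for their sums over a set $B$. Call $a$ *$k$-regular* if

$$
\sum_i\bar a_i\le k,\qquad \sum_iv_i\le k .
$$

A uniform partition will usually have some blocks with large sums. The next lemma removes them at a bounded price per inspected block. It uses repeated halving with summable errors, as in discrepancy theory (Matoušek, 1999). Property (b) is analogous to the spread condition in Frankston et al. (2021).

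**Lemma 5.4.** *Let $k$ be a power of two, let $K=2^{15}k$, and let $a$ be $k$-regular. There is a law $Q$ on partitions $(B_1,\dots,B_K)$ such that:*

*(a) almost surely, every block has $\bar a(B_j)\le23$ and contains at most one index with $|a_i|>1$;*

*(b) for every $J$, the law of $(B_j)_{j\in J}$ under $Q$ is at most $23^{|J|}$ times its law under $\pi_K$.*

*Proof.* Write $k=2^h$ and place all indices at the root of a binary tree of height $h$. Define $\kappa_h=1$ and $\kappa_{l-1}=\kappa_l+22\cdot2^{-l/4}$. Then $\kappa_l\le1+22/(2^{1/4}-1)<121$ for all $l\ge0$. We arrange that the set $B$ at any node of height $l$ satisfies

$$
\max\{\bar a(B),v(B)\}\le\kappa_l2^l .
\tag{5.4}
$$

This holds at the root.

At a node of height $l\ge1$, put $m=2^l$ and split $B$ by independent uniform signs $\sigma_i$. Condition the split on

$$
\Bigl|\sum_{i\in B}\sigma_i\bar a_i\Bigr|\le22m^{3/4},\qquad
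\Bigl|\sum_{i\in B}\sigma_iv_i\Bigr|\le22m^{3/4}.
$$

Both sums have variance at most $v(B)\le121m$. By Chebyshev's inequality the condition has probability at least $1-1/(2\sqrt m)$. In each child, both totals are at most $\kappa_lm/2+11m^{3/4}=\kappa_{l-1}m/2$. Thus (5.4) is preserved.

A leaf $B$ has $\bar a(B)\le121$ and $v(B)\le121$. In particular it contains at most 121 indices with $|a_i|>1$. Split it uniformly into $s=2^{15}$ blocks $B'$. The probability that two such indices share a block is at most $\binom{121}2/s<1/4$. Moreover,

$$
\boldsymbol E\sum_{B'}\{\bar a(B')-\bar a(B)/s\}^2\le\sum_{i\in B}\bar a_i^2\le121 .
$$

So with probability at least $3/4$ all blocks have $\bar a(B')\le121/s+22\le23$. Condition this last split on both requirements in (a), an event of probability at least $1/2$. Make the splits at different nodes independently, given their sets. This defines $Q$.

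Without conditioning, the construction gives $\pi_K$. The blocks indexed by $J$ depend only on the splits at their ancestors. The joint density of these splits, relative to unconditioned splitting, is at most the product of the reciprocals of the conditioning probabilities. Along the ancestors of one block this product is at most

$$
2\prod_{l\ge1}\bigl(1-2^{-l/2-1}\bigr)^{-1}\le2\exp\Bigl(\sum_{l\ge1}2^{-l/2}\Bigr)<23 .
$$

There are $|J|$ such paths, which proves (b). □

For $b\ge1$ define

$$
\Phi_{k,b}=\sup\Bigl\{\exp\Bigl(\sum_i\bigl(f_i(t)\wedge b\bigr)-db\Bigr):\ (f_i(t))_{i\le n}\text{ is finite and $k$-regular}\Bigr\}.
$$

An empty supremum of nonnegative quantities is zero.

**Proposition 5.5.** *If $k\ge d$ is a power of two and $b\ge1$, then*

$$\boldsymbol E\Phi_{k,b}\le(C_1k/d)^d,\qquad C_1=23\cdot2^{15}e^{24}.$$

*Proof.* Let $K=2^{15}k$ and $M=e^{b+23}$. Given a partition into $K$ blocks, put

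$$
\xi_j=M\wedge\exp\sum_{i\in B_j}(f_i\wedge b).
$$

These functions are log-concave and upper semicontinuous. For $|J|=d$, let $B_J=\bigcup_{j\in J}B_j$ and

$$
\Psi_J=\int_{(0,M]^J}\exp\Bigl\{\sum_{i\notin B_J}f_i\bigl(c_J(u)\bigr)\Bigr\}\,du .
$$

The variable $\Psi_J$ depends on the partition only through $(B_j)_{j\in J}$. For a fixed partition, $c_J(u)$ depends only on the $f_i$ with $i\in B_J$. Hence $\boldsymbol E\Psi_J\le M^d$ by (5.1).

Now fix the data and a point $t$ at which $a_i=f_i(t)$ is finite and $k$-regular. Let $Q$ be given by Lemma 5.4. By (a), $Q$-almost surely the cutoff at $M$ does not change any $\xi_j(t)$. Average (5.2) over $Q$ and use (b):

$$
\exp\sum_i(a_i\wedge b)\le\sum_{|J|=d}E_Q\Psi_J\le23^d\sum_{|J|=d}E_{\pi_K}\Psi_J .
$$

Although $Q$ depends on the data and on $t$, the last expression involves neither $Q$ nor $t$. Take the supremum over $t$ and then the expectation over the data. This yields

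$$
\boldsymbol E\Phi_{k,b}\le e^{-db}\,23^d\binom KdM^d\le(23e^{24}K/d)^d.\qquad\square
$$

### 5.3 Control of the dispersion

Consider a point $t$ at which all $a_i=f_i(t)$ are finite. Let $D$ index the $d$ largest positive $a_i$, or all positive ones if there are fewer than $d$. Put

$$
\beta(t)=\max\bigl(\{0\}\cup\{a_i:i\notin D\}\bigr),\qquad V(t)=\sum_{i\notin D}\min(a_i^2,|a_i|).
$$

Then $T_d(t)=\sum_{i\notin D}a_i$ and $T_{d+1}(t)=T_d(t)-\beta(t)$.

**Proposition 5.6.** *Let $A=240^2$. For every integer $k\ge30d$,*

$$
\boldsymbol P\bigl(\text{there is }t\text{ with }T_d(t)\ge0\text{ and }V(t)\ge Ak\bigr)\le e^{-k}.
$$

We need a lemma on one random block. Its stopping argument is that of Hoffmann-Jørgensen (1974).

**Lemma 5.7.** *Let $k\ge2$ and $\beta\ge0$. Let finitely many real numbers $a_i\le\beta$ satisfy $\sum_ia_i\ge0$ and $V:=\sum_i\min(a_i^2,|a_i|)\ge Ak$. Let $R=\sum_i\delta_ia_i$, where the $\delta_i$ are independent Bernoulli variables with mean $1/k$. Then $\rho:=\boldsymbol ER^+$ satisfies*

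$$
\rho\ge24,\qquad\max_i|a_i|\le2k\rho,\qquad\boldsymbol E(R-\beta-5\rho)^+\le\rho/2 .
$$

*Proof.* Put $\mu=\boldsymbol ER\ge0$, $\zeta_i=(\delta_i-1/k)a_i$, $S=\sum_i\zeta_i$ and $\nu=\boldsymbol ES^+=\boldsymbol E|S|/2$. Then $\mu\le\rho$ and $\nu\le\rho$.

The difference of two independent copies of $S$ has the law of $\sum_i\sigma_i\eta_ia_i$. Here the $\sigma_i$ are uniform signs and the $\eta_i$ are Bernoulli variables with mean $q=2k^{-1}(1-k^{-1})\ge1/k$, all independent. Khintchine's inequality gives

$$4\sqrt3\,\nu\ge\boldsymbol E\Bigl(\sum_i\eta_ia_i^2\Bigr)^{1/2}.$$

Discard the zero $a_i$ and let $X=\sum_i\eta_i(a_i^2\wedge1)$. On $\{X>0\}$, the Cauchy–Schwarz inequality gives

$$
\Bigl(\sum_i\eta_ia_i^2\Bigr)^{1/2}\ge X^{-1/2}\sum_i\eta_i\min(a_i^2,|a_i|).
$$

By Jensen's inequality, $\boldsymbol E(X^{-1/2}\mid\eta_i=1)\ge(1+qV)^{-1/2}$. Since $qV\ge A$,

$$
4\sqrt3\,\nu\ge\frac{qV}{\sqrt{1+qV}}\ge\sqrt{A/2}.
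$$

Thus $\rho\ge\nu\ge240/(4\sqrt6)>24$.

Again by Jensen's inequality, every subsum $S'$ of the $\zeta_i$ has $\boldsymbol E(S')^+\le\nu$. In particular $\rho\ge\boldsymbol E\zeta_i^+\ge|a_i|/(2k)$. This is the second claim, and it implies $\zeta_i\le\beta+2\rho$.

Let $\tau$ be the first time that a partial sum $S_j=\sum_{i\le j}\zeta_i$ exceeds $2\rho$. Doob's inequality gives $\boldsymbol P(\tau<\infty)\le\nu/(2\rho)\le1/2$. On $\{\tau<\infty\}$ we have $S_\tau\le\beta+4\rho$. Since $R\le S+\rho$,

$$
(R-\beta-5\rho)^+\le(S-S_\tau)^+\,\mathbf 1(\tau<\infty).
$$

The subsum $S-S_j$ is independent of $\{\tau=j\}$. So the right side has mean at most $\nu/2\le\rho/2$. □

*Proof of Proposition 5.6.* For a partition into $k$ blocks and an integer $M\ge1$, define

$$
F_j=\sum_{i\in B_j}f_i,\qquad G_M(t)=\sum_{j=1}^k\bigl(F_j(t)^+\wedge M\bigr)-dM .
$$

The functions $\xi_j=(1+e^{F_j\wedge M})/2$ satisfy the assumptions of (5.3) with upper bound $e^M$. Also $2\xi_j\ge\exp(F_j^+\wedge M)$. Hence $\boldsymbol E\sup_te^{G_M(t)}\le2^k\binom kd\le4^k$, and

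$$
\Gamma:=\sum_{M\ge1}\frac1{M(M+1)}\,E_{\pi_k}\sup_te^{G_M(t)}
\qquad\text{satisfies}\qquad\boldsymbol E\Gamma\le4^k .
$$

Fix the data and suppose that $T_d(t)\ge0$ and $V(t)\ge Ak$. Some $a_i$ outside $D$ must be positive, so $|D|=d$. Write $\beta=\beta(t)$.

Under $\pi_k$, the indices of $D$ fall into different blocks with probability at least $2^{-d}$. Condition on any such placement. Each $R_j=\sum_{i\in B_j\setminus D}a_i$ then has the law of $R$ in Lemma 5.7, applied to $(a_i)_{i\notin D}$. Take $M=\lceil\beta+5\rho\rceil$.

A block that misses $D$ contributes $R_j^+\wedge M$ to $G_M(t)$. By Lemma 5.7 this has mean at least $\rho/2$. A block that meets $D$ has $F_j(t)\ge\beta+R_j$, and hence

$$
\bigl(F_j(t)^+\wedge M\bigr)-M\ge-5\rho-1-R_j^- .
$$

Here $R_j^-$ has mean at most $\rho$, because $R_j$ has nonnegative mean. As $k\ge30d$, the conditional mean of $G_M(t)$ is at least

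$$
(k-d)\rho/2-d(6\rho+1)\ge k\rho/4 .
$$

Lemma 5.7 also gives $M+1\le3k\rho$ and $k\rho\ge720$. By Jensen's inequality,

$$
\Gamma\ge2^{-d}(3k\rho)^{-2}e^{k\rho/4}\ge2^{-d}e^{k\rho/8}\ge2^{-d}e^{3k}.
$$

By Markov's inequality this has probability at most $2^d4^ke^{-3k}\le e^{-k}$. □

### 5.4 Proofs of the main results

*Proof of Theorem 5.1.* Let $(r,p)$ be either $(d+1,d)$ or $(d,d+1)$. Define

$$
U(y)=\sup\bigl\{e^{T_r(t)}:\ 0\le T_r(t)\le y\bigr\}.
$$

With $C_2=360\,eAC_1$, we first show that

$$
\boldsymbol EU(y)\le(3C_2\,y/d)^p,\qquad y\ge d.
\tag{5.5}
$$

Put $k_0=30\lceil y\rceil$, and let $\Omega$ be the event of Proposition 5.6 for $k_0$. Then

$$\boldsymbol EU(y)\mathbf 1_\Omega\le e^{y-k_0}\le1 .$$

Let $k$ be the power of two in $[3Ak_0,6Ak_0)$, so that $k\le360Ay$.

Outside $\Omega$, take any $t$ with $0\le T_r(t)\le y$, and write $a_i=f_i(t)$. Since $T_d(t)\ge0$, we have $V=V(t)<Ak_0$. Also $\beta=\beta(t)\le V+1$ and $T_d(t)\le y+\beta$. Therefore

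$$
\sum_iv_i\le V+d\le k,\qquad
\sum_i\bar a_i\le T_d(t)+V+d\le y+2V+d+1\le k .
$$

Thus $a$ is $k$-regular.

Take $b=\lfloor\beta\rfloor+1$, an integer between $1$ and $k$. We have $\sum_i(a_i\wedge\beta)=T_d(t)+d\beta$; this includes the case $|D|<d$, where $\beta=0$. Since $\beta<b\le\beta+1$, it follows that

$$
e^{T_d(t)}\le e^d\,\Phi_{k,b},\qquad e^{T_{d+1}(t)}\le e^de^{1-b}\,\Phi_{k,b}.
$$

Sum over $b=1,\dots,k$ and apply Proposition 5.5. For $r=d+1$ we obtain

$$\boldsymbol EU(y)\le1+2(C_2y/d)^d .$$

For $r=d$ we obtain

$$\boldsymbol EU(y)\le1+k(C_2y/d)^d\le1+2^d(C_2y/d)^{d+1}.$$

Both bounds imply (5.5).

For every $t$ with $T_r(t)\ge0$,

$$
e^{(1-\varepsilon)T_r(t)}=e^{T_r(t)}\int_{T_r(t)}^\infty\varepsilon e^{-\varepsilon y}\,dy\le\int_0^\infty\varepsilon e^{-\varepsilon y}U(y)\,dy .
$$

The function $U$ is nondecreasing, and a standard exponential variable has $L^p$-norm at most $p\le2d$. Hence (5.5) and Minkowski's inequality give

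$$
\boldsymbol Ee^{(1-\varepsilon)Z_r}
\le1+(3C_2)^p\int_0^\infty\varepsilon e^{-\varepsilon y}(1+y/d)^p\,dy
\le1+(9C_2/\varepsilon)^p\le(10C_2/\varepsilon)^p .
$$

Numerically, $\log(10C_2)<58$. This proves the two moment bounds.

Finally put $s=x/d$ and $\varepsilon=1/(2+s)$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$
\frac{Z_{d+1}}d\le\Bigl(1+\frac1{1+s}\Bigr)\bigl\{s+\log\bigl(C(2+s)\bigr)\bigr\}
\le s+\log(1+s)+2+2\log(2C).
$$

Since $2+2\log(2C)<120$, the last assertion follows. □

*Proof of Theorem 2.1.* By monotone convergence it suffices to restrict the supremum in (2.1) to a closed convex set $\Theta'\subseteq\Theta$ containing $\theta$. Almost surely all $p_i(Y_i,\theta)$ are positive. Put $f_i(t)=w_i\ell_i(t,\theta)$ on $\Theta'$ and $f_i(t)=-\infty$ elsewhere. These functions are independent, concave and upper semicontinuous. For $t\in\Theta'$, Jensen's inequality gives

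$$\boldsymbol Ee^{f_i(t)}\le\bigl(\boldsymbol Ee^{\ell_i(t,\theta)}\bigr)^{w_i}\le1 .$$

Theorem 5.1 applies, with $Z_r=L_r(W,\theta)$. □

*Proof of Theorem 2.3.* Make the same reduction and put $f_i(t)=w_i\{\ell_i(t,\theta)-\Delta_i\}/2$ on $\Theta'$. The Cauchy–Schwarz inequality under $P_{i,\theta}$ gives $\int e^{\ell_i(t,\theta)/2}\,dP_i\le e^{\Delta_i/2}$. Jensen's inequality then yields (5.1). Since all $\Delta_i\ge0$, we have $L_{d+1}(W,\theta)\le\Delta(W,\theta)+2Z_{d+1}$. Theorem 5.1 completes the proof. □

## 6 Conclusion and outlook

For independent observations with concave, upper semicontinuous log-likelihood, a universal Wilks bound holds once $d$ summands are deleted, and no smaller number suffices. After $d+1$ deletions, the worst-case moment generating function lies between $\varepsilon^{-d}$ and $(C/\varepsilon)^d$. This gives critical values for multiparameter local likelihood that do not depend on the family, the design or the local sample size.

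Several questions remain open. We do not know whether the exponent $d+1$ in the bound for $L_d$ can be lowered to $d$, or whether $C=1$ is possible. The latter would make the bound usable for calibration as it stands. Weights computed from the same observations, as in the iterative algorithm of PS2006, are not covered by our results.

## References

[1] Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* **66** 6297–6302.

[2] Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

[3] Belomestny, D. and Spokoiny, V. (2007). Spatial aggregation of local likelihood estimates with applications to classification. *Ann. Statist.* **35** 2287–2311.

[4] Calafiore, G. and Campi, M.C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.* **102** 25–46.

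[5] Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[6] Chowdhury, S.R., Saux, P., Maillard, O.-A. and Gopalan, A. (2023). Bregman deviations of generic exponential families. *Conference on Learning Theory*. arXiv:2201.07306.

[7] Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

[8] Fan, J., Farmen, M. and Gijbels, I. (1998). Local maximum likelihood estimation and inference. *J. Royal Statist. Soc. B* **60** 591–608.

[9] Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* **194** 475–495.

[10] Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

[11] Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

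[12] Kourouklis, S. (1984). A large deviation result for the likelihood ratio statistic in exponential families. *Ann. Statist.* **12** 1510–1521.

[13] Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

[14] Maillard, O.-A. (2018). Boundary crossing probabilities for general exponential families. *Math. Methods Statist.* **27** 1–31.

[15] Matoušek, J. (1999). *Geometric Discrepancy.* Springer.

[16] Ostrovskii, D.M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.* **15** 326–391.

[17] Polzehl, J. and Spokoiny, V. (2006). Propagation-separation approach for local likelihood estimation. *Probab. Theory Related Fields* **135** 335–362.

[18] Rockafellar, R.T. and Wets, R.J.-B. (1998). *Variational Analysis.* Springer.

[19] Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

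[20] Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* **40** 2877–2909.

[21] Tibshirani, R. and Hastie, T. (1987). Local likelihood estimation. *J. Amer. Statist. Assoc.* **82** 559–567.

[22] Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* **117** 16880–16890.

[23] Wilks, S.S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.* **9** 60–62.
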